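\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}

\title{Stochastic Stability in Shortcut Learning\\
from a Mutation-Counting Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Gai and Zhang model the training of a neural network as an evolutionary game
with time-varying payoffs. Their main result is that full-batch gradient descent
selects the shortcut strategy, whereas mini-batch training selects the core
strategy. We prove both halves with one elementary lemma. The lemma counts
mutations in a time window of fixed length and obtains a scalar recursion for the
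probability of missing the selected state. It uses no spanning trees, stationary
distributions or ergodic theory, and time-varying payoffs need no separate
argument. It also allows payoffs that depend on the past, and it gives a
finite-time bound whose long-run error has the optimal order in the mutation rate.
The printed statements need some corrections, each of which we justify by a
counterexample.
\end{abstract}

\section{Introduction}

A network can fit its training set through a shortcut, such as color or texture,
instead of the feature that defines the task \citep{geirhos}. To explain how the
optimizer affects this choice, \citet{lgz} let each of $N$ training samples play a
core strategy or a shortcut strategy. The better-paid strategy spreads, and samples
mutate at a small rate $\eps$. Their main result (Theorems 11 and 12 there) is a
dichotomy as $\eps\to0$. In the long run, all samples play the shortcut strategy
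under gradient descent (GD), and all play the core strategy under stochastic
gradient descent (SGD).

For constant payoffs, both effects have classical counterparts. \citet{kmr} showed
that play against the whole population selects the risk-dominant strategy.
\citet{rvr} showed that random pairing selects the payoff-dominant one, because its
players may happen to be matched with each other. The usual tool is the
spanning-tree formula for the stationary distribution \citep{fw,young}. The shortest
route we know is the radius--coradius theorem of \citet{ellison}: a state is selected
if leaving its basin takes more mutations than reaching it. Its proof relates the
stationary distribution to excursions of the chain, and then bounds the probability
of escape along paths of unbounded length. \citet{betz} also work from an identity
between stationary and hitting probabilities.

During training the payoffs change, so in general there is no stationary
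distribution. \citet{lgz} therefore work in two stages. They first minimize over
trees with the payoffs frozen. They then prove a switching lemma, using estimates of
mass transfer and Dobrushin coefficients. Ellison's theorem could replace the first
stage, but not the second. Other kinds of time dependence have been treated by
\citet{collins}, who couple a history-dependent game to a static one, and by
\citet{benaim}, who let the mutation rate vanish over time.

We replace both stages by one argument (\textbf{Lem.~\ref{lem}}). The comparison of
mutation counts behind it is Ellison's, and the viewpoint of fast arrival and slow
departure also appears in \citet{efi}. Our contribution is the choice of what to
track: the probability that the process misses the target state for a whole window
of $N$ steps. Near the target, selection undoes at least one mutation per step, so
this probability obeys a one-line recursion whatever the payoffs do. The GD result
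(\textbf{Thm.~\ref{gd}}) then needs one payoff comparison. The SGD result
(\textbf{Thm.~\ref{sgd}}) needs one inequality and the idea of packing the core
players together, which we take from \citet{rvr} and \citet{lgz}.
Appendix~\ref{proofs} contains the complete proof, which relies on no cited result.
Section~\ref{examples} accounts for the differences from the printed statements.

\section{Setting and Methodology}

\subsection{The Payoffs of the Two Strategies}

We use the model of \citet{lgz}. At time $t$, $z_t$ of the $N$ players use the core
strategy and the others use the shortcut strategy. Fix $0<\gamma<1$. The training
intensities $w_1=w_1^{(t)}$ and $w_2=w_2^{(t)}$ of the core and shortcut subnetworks
determine
\[
a=1+\gamma w_2-w_1,\qquad d=1-w_2-\gamma w_1 .
\]
At each step the players are split uniformly at random into batches of size $B$,
where $B$ divides $N$. A \emph{grouping} is the vector $(k_1,\dots,k_{N/B})$ of the
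numbers of core players in the batches. When $z_t=z$, each possible grouping has
probability $\prod_j\binom{B}{k_j}\big/\binom{N}{z}\ge 2^{-N}$.

In batch $j$ the core strategy earns $a\,(k_j-\gamma(B-k_j))/B$ and the shortcut
strategy earns $d\,(\gamma k_j+B-k_j)/B$. Each strategy's earnings are averaged over
the batches in which it is present. Let $m_A$ and $m_B$ be the numbers of these
batches for core and shortcut, respectively. For $0<z<N$ the averages are
\begin{equation}\label{pay}
\pi_A=a\Bigl((1+\gamma)\frac{z}{Bm_A}-\gamma\Bigr),\qquad
\pi_B=d\Bigl(\gamma+(1-\gamma)\frac{N-z}{Bm_B}\Bigr).
\end{equation}
These are the SGD payoffs. The GD payoffs are the case $B=N$, where $m_A=m_B=1$. A
strategy \emph{wins} if its payoff is strictly the larger.

\subsection{Selection and Mutation}

A step from time $t$ to time $t+1$ has two parts. First, \emph{selection} replaces
$z_t$ by some $b_t\in\{0,\dots,N\}$ with the Darwinian property
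\begin{equation}\label{darwin}
\operatorname{sign}(b_t-z_t)=\operatorname{sign}(\pi_A-\pi_B)\quad\text{if }0<z_t<N,
\end{equation}
and with $b_t=z_t$ if $z_t\in\{0,N\}$. Second, each player \emph{mutates} to the other
strategy with probability $\eps$, independently of the other players and of all
earlier events. The resulting number of core players is $z_{t+1}$.

The intensities and the sizes of the selection steps may depend on $t$ and on the
past in any way. Condition \eqref{darwin} is the one used in the appendix of
\citet{lgz}. It includes the \emph{unit-step rule} $|b_t-z_t|\le1$ of their main text.

\begin{definition}[Selected state]
A state $s$ is \emph{selected} if, for every initial state,
\[
\lim_{\eps\to0}\ \liminf_{t\to\infty}\ \PP(z_t=s)=1 .
\]
\end{definition}

This is the conclusion $\lim_{\eps\to0}\lim_{t\to\infty}\PP(z_t=s)=1$ of \citet{lgz}
whenever the inner limit exists. With varying intensities it need not exist
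(Example~\ref{ex-limit}).

\section{Theoretical Results}

\subsection{Windows --- A Criterion for Selection}

Call one of the two strategies the \emph{target}, and let $x_t$ be the number of
players who do not use it. Thus $x_t=z_t$ or $x_t=N-z_t$.

\begin{lemma}\label{lem}
Let $1\le k<N$ be an integer. Suppose that at every step the target wins
\begin{itemize}
\item[(H1)] under every grouping, if $1\le x_t\le k$;
\item[(H2)] under some grouping, if $1\le x_t\le N-k$.
\end{itemize}
Then there are $c,C>0$, depending only on $N$ and $k$, such that
\begin{equation}\label{bound}
\PP(x_t\ne0)\le(1-c\,\eps^k)^{\lfloor t/N\rfloor}+C\eps
\end{equation}
for all $t\ge0$, all $0<\eps\le\frac12$ and all initial states. In particular, the
state in which everyone uses the target is selected.
\end{lemma}

The idea is that $k$ mutations suffice to reach $0$ from anywhere, while it takes
$k+1$ mutations to leave $0$ and stay away for a whole window.

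\subsection{Full Batch --- Shortcut Selection}

\begin{theorem}[GD]\label{gd}
Let $B=N$ be even and let $0<\beta<1$. Suppose that at every step $w_1,w_2\ge0$ and
\[
w_1+w_2\le1-\beta,\qquad w_2-w_1\le\frac{2\gamma}{1-\gamma^2}\,\beta ,
\]
with at least one of these two inequalities strict. Then $z=0$ is selected, and
\eqref{bound} holds with $x_t=z_t$ and $k=N/2$.
\end{theorem}

Theorem 11 of \citet{lgz} prints $w_1-w_2$ in the second inequality, although its
proof uses $w_2-w_1$. It also admits the single point at which both inequalities are
equalities. Examples~\ref{ex-sign} and~\ref{ex-tie} show that both changes are needed.

\subsection{Mini-Batch --- Core Selection}

The condition $(1+\gamma)w_2>(1-\gamma)w_1$ says that $a>d$. The required population
size depends on the gap between $a$ and $d$ through
\[
\tau^{(t)}=\frac{(1+\gamma)a}{a-d}.
\]

\begin{theorem}[SGD]\label{sgd}
Suppose that at every step $w_1,w_2\ge0$, $w_1+w_2\le1$ and
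$(1+\gamma)w_2>(1-\gamma)w_1$. Let $\tau$ be a constant with $\tau^{(t)}\le\tau$ for
all $t$, and suppose that
\[
N\ge\tilde N:=\tau^2B .
\]
Then $z=N$ is selected, and \eqref{bound} holds with $x_t=N-z_t$ and some $k<\tau B$.
\end{theorem}

\begin{remark}[The threshold]\label{rem}
Theorem 12 of \citet{lgz} assumes $N\ge\tilde N$ without giving $\tilde N$ a value.
Their appendix proposes, for frozen intensities and $\tau=\tau^{(t)}$,
\begin{equation}\label{printed}
\tilde N_0=\tau L-\frac{B\lfloor L/B\rfloor\,d}{a-d},\qquad L=\lceil\tau B\rceil .
\end{equation}
Since $\tilde N_0\ge L\ge\tau B$, a bound on $\tau^{(t)}$ is implicit there too. The
subtracted term comes from the estimate $m_A\le N/B-\lfloor L/B\rfloor$, which fails
when every batch contains a core player. With the correct estimate $m_A\le N/B$, their
calculation gives the threshold $\tau L$. Since $\tau L\ge\tau^2B$,
\textbf{Thm.~\ref{sgd}} covers that whole range. With $\tilde N_0$ itself, the theorem
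is false for the dynamics \eqref{darwin} (Example~\ref{ex-N}).
\end{remark}

\section{Verification of the Corrections}\label{examples}

The examples in this section are not used in the proofs. For $B=N$ and $z=N/2$,
expanding \eqref{pay} gives
\begin{equation}\label{delta}
\Delta:=2(\pi_B-\pi_A)=(1+\gamma)d-(1-\gamma)a
=2\gamma(1-w_1-w_2)-(1-\gamma^2)(w_2-w_1).
\end{equation}

\begin{example}[The sign]\label{ex-sign}
Take $\gamma=\frac12$, $\beta=\frac1{10}$ and $(w_1,w_2)=(0,\frac9{10})$. The printed
GD hypotheses hold, but $\Delta<0$. Since $\pi_A-\pi_B$ increases with $z$, core wins
whenever $N/2\le z<N$. By \textbf{Lem.~\ref{lem}} with $k=N/2$, the selected state is
$N$ rather than $0$.
\end{example}

\begin{example}[The excluded point]\label{ex-tie}
Take $\gamma=\frac12$, $\beta=\frac37$ and $(w_1,w_2)=(0,\frac47)$. Both inequalities
of \textbf{Thm.~\ref{gd}} are equalities, and $\Delta=0$. The unit-step chain is then
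symmetric under $z\mapsto N-z$. Started at $N/2$, it has $\PP(z_t=0)\le\frac12$ for
all $t$.
\end{example}

\begin{example}[The inner limit]\label{ex-limit}
Take $\gamma=\frac12$, $\eps<\frac12$ and the unit-step rule. For GD, let $N=4$,
$\beta=\frac12$, $w=(0,\frac1{10})$ and $w'=(\frac1{10},0)$. Selection sends $3$ to $4$
under $w$ and to $2$ under $w'$, and is otherwise the same. For SGD, let $B=2$, $N=18$,
$w=(0,1)$ and $w'=(0,\frac25)$, so that $\tau=3$. Core always wins under $w$, and it
loses at $z=1$ under $w'$.

In either case, use $w'$ at the times $2^n$ and $w$ at all other times. The law of
$z_{2^n}$ tends to the stationary law for $w$, which has full support. From this law,
a step with $w'$ never gives a larger $b_t$ than a step with $w$, and with positive
probability it gives a smaller one. Mutation takes $b$ to $0$ with probability
$\eps^b(1-\eps)^{N-b}$ and to $N$ with probability $\eps^{N-b}(1-\eps)^b$. Both are
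strictly monotone in $b$. Hence $\PP(z_t=0)$ and $\PP(z_t=N)$ each have different
limits along $t=2^n$ and $t=2^n+1$.
\end{example}

\begin{example}[The threshold]\label{ex-N}
Take $\gamma=\frac1{100}$, $B=1000$, $N=202B$ and $(w_1,w_2)=(0,1/(\tau-\gamma))$,
where $\tau\in(100.999,101)$ is irrational. Let selection send $z$ to $z+1$ when core
wins and to $0$ when shortcut wins. Then $N>\tilde N_0$, yet the selected state is
$0$. Appendix~\ref{calc} gives the calculation.
\end{example}

\section{Discussion}

\subsection{Insights from the Window Argument}

GD and SGD differ only in which strategy satisfies (H1) and (H2). These conditions
are checked one step at a time, so the intensities may react to the history of the
population, as they do in training. The bound \eqref{bound} also separates the time
scales: the exponent $k$ is $N/2$ for GD, while for SGD it is less than $\tau B$
however large $N$ is. The order $\eps$ of the long-run error is optimal, because the
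last round of mutation alone gives $\PP(x_t\ne0)\ge\eps$ for $t\ge1$.

\subsection{Future Directions}

Our constants $c$ and $C$ are crude, and useful bounds for large $N$ at fixed $\eps$
would need another argument. We have not optimized $\tilde N$. In particular,
Example~\ref{ex-N} uses long selection steps, and we do not decide whether the value
\eqref{printed} happens to suffice for the unit-step rule alone. The stochastic
differential equation that \citet{lgz} also study is a separate model and is not
treated here.

\appendix

\section{Proofs of Theorems in the Main Text}\label{proofs}

\begin{proof}[\textbf{Proof of Lem.~\ref{lem}}]
Put $\delta=4^{-N^2}\eps^k$ and $\eta=(2N^2\eps)^{k+1}$, and define
\[
E_t=\{x_s\ne0\text{ for all }t\le s\le t+N\},\qquad u_t=\PP(E_t).
\]

\emph{Return: given any past up to time $t$, we have $x_{t+N}=0$ with probability at
least $\delta$.} After the first selection, mutating at most $k$ suitable players and
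nobody else gives $x_{t+1}\le N-k\le N-1$. This has probability at least
$2^{-N}\eps^k$. In each of the next $N-1$ steps, require that nobody mutates and that
the target wins, unless $x$ is already $0$. By (H2), each requirement has conditional
probability at least $4^{-N}$. Together they bring $x$ to $0$.

\emph{Escape: $\PP(E_{t+N}\setminus E_t)\le\eta$.} On this event $x_s=0$ for some
$s\in[t,t+N]$. Suppose that at most $k$ mutations occur between times $t$ and $t+2N$.
A mutation adds at most one to $x$, and by (H1) selection never increases a value
$x\le k$. So, by induction, from time $s$ to time $t+2N$ the value of $x$ is at most
the number of mutations since $s$, and hence at most $k$. On $E_{t+N}$, (H1) then
makes each of the last $N$ selections subtract at least one. This gives
$x_{t+2N}\le k-N<0$, which is impossible. Thus at least $k+1$ of the $2N^2$ possible
mutations occur, and this has probability at most
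$\binom{2N^2}{k+1}\eps^{k+1}\le\eta$.

\emph{Recursion.} The event $E_t$ is determined at time $t+N$, so the return bound
gives $\PP(E_{t+N}\cap E_t)\le(1-\delta)u_t$. Adding the escape bound,
\[
u_{t+N}\le(1-\delta)\,u_t+\eta .
\]
The return bound also gives $u_t\le1-\delta$ for every $t$. By induction,
$u_{t-N}\le(1-\delta)^{\lfloor t/N\rfloor}+\eta/\delta$ for $t\ge N$. Only a mutation
can move $x$ away from $0$. So if $x_t\ne0$, then either $E_{t-N}$ holds or someone
mutated in the last $N$ steps. Therefore
\[
\PP(x_t\ne0)\le(1-\delta)^{\lfloor t/N\rfloor}+\eta/\delta+N^2\eps ,
\]
which holds trivially for $t<N$ as well. This is \eqref{bound} with $c=4^{-N^2}$ and
$C=4^{N^2}(2N^2)^{k+1}+N^2$.
\end{proof}

The proof never uses what selection does at $x=N$, so the convention at that endpoint
is immaterial.

\begin{proof}[\textbf{Proof of Thm.~\ref{gd}}]
At $z=N/2$, identity \eqref{delta} and the hypotheses give
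\[
2(\pi_B-\pi_A)=2\gamma(1-w_1-w_2)-(1-\gamma^2)(w_2-w_1)>2\gamma\beta-2\gamma\beta=0 .
\]
Since $a,d>0$, the difference $\pi_B-\pi_A$ decreases with $z$. So shortcut wins
whenever $1\le z\le N/2$. This is both (H1) and (H2) for $x_t=z_t$ and $k=N/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Thm.~\ref{sgd}}]
The hypotheses give $a>d\ge0$, so $\tau>1$. For $0<z<N$, let $v=Bm_A-z$ be the number
of shortcut players who share a batch with a core player. By \eqref{pay},
\[
\pi_B\le d,\qquad \pi_A=a-(a-d)\,\tau^{(t)}\frac{v}{z+v}.
\]
Hence core wins whenever $\tau v<z+v$, that is, whenever
\begin{equation}\label{key}
(\tau-1)\,v<z .
\end{equation}
Choose an integer $k$ with $(\tau-1)(B-1)<k<\tau B$. One exists because this interval
has length $\tau+B-1>1$. It satisfies $1\le k<N/\tau$. Let $x=N-z$.

If $1\le x\le k$, every grouping has $v\le x$, and $\tau x<N$. So
$(\tau-1)v<N-x=z$, which proves (H1). If $1\le x\le N-k$, put the core players into as
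few batches as possible. Then $v\le B-1$, so $(\tau-1)v<k\le z$. By \eqref{key}, this
proves (H2).
\end{proof}

\section{Detailed Calculation of Example~\ref{ex-N}}\label{calc}

This chain is time-homogeneous, so we may use Theorem 1 of \citet{ellison}, which
here reads as follows. Let $D$ be the set of states from which the mutation-free chain
reaches $0$ with probability one. Suppose that from every state some possible path
reaches $0$ with at most $r$ mutations, and that every possible path from $0$ to the
complement of $D$ has more than $r$ mutations. Then the stationary probability of $0$
tends to $1$ as $\eps\to0$. We verify these conditions for $r=2997$.

With $w_1=0$ we have $\tau^{(t)}=\gamma+1/w_2=\tau$ and $L=101B$. Therefore
\[
\tilde N_0=L\Bigl(1+\frac{\gamma\tau}{1+\gamma}\Bigr)
=L\Bigl(1+\frac{\tau}{101}\Bigr)<N,
\qquad \frac da=1-\frac{1.01}{\tau}>0.989 .
\]
There are no ties, because $\pi_A/a$ is rational and $\pi_B/a$ is irrational.

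\paragraph{Reaching $0$.} At $z^*=N-2997$, put $999$ shortcut players into each of
three batches. Then
\[
\pi_A/a=1-1.01\cdot 2997/N<0.986<0.989\cdot0.999<\pi_B/a ,
\]
so selection can send $z^*$ to $0$. From below $z^*$, the mutation-free chain either
drops to $0$ or climbs to $z^*$. From above $z^*$, selection gives either $0$ or a
state within $2997$ mutations of $z^*$.

\paragraph{Leaving $D$.} Call $z$ \emph{blocked} if $(q-1)B<z\le(q-\frac12)B$ for some
$q\in\{1,\dots,8\}$. There are $4000$ blocked states, and the largest is $7500$. At a
blocked state every grouping has $m_A\ge q$, so
\[
\frac{\pi_A}{a}\le\frac{z}{qB}\le\frac{15}{16}
<0.989\Bigl(1-\frac{7500}{N}\Bigr)<\frac{\pi_B}{a},
\]
and selection sends $z$ to $0$. Hence $D\supseteq\{0,\dots,7500\}$. Let $\varphi(z)$ be
the number of blocked states strictly below $z$. Selection never increases $\varphi$,
and each mutation increases it by at most one. Since $\varphi(0)=0$ and $\varphi=4000$
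outside $D$, leaving $D$ from $0$ takes at least $4000>2997$ mutations. So $0$ is
selected.

\end{document}
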